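# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR LINEARLY CONSTRAINED ADAPTIVE FILTERING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the theorem of Yukawa and Yamada on the adaptive projected subgradient method under linear constraints in a real Hilbert space. All four parts are obtained under the original hypotheses. The hardest part asserts strong convergence when the step sizes stay away from 0 and 2 and the costs eventually vanish on a common set with a relative interior point in a hyperplane section of the constraint set. We show that the trajectory then has finite length once its coordinate $s$ normal to that section is replaced by the *signed square* $s|s|$. Convergence thus follows from one telescoping sum, and no earlier convergence theorem is invoked.

## 1. INTRODUCTION

Adaptive beamformers and blind multiuser detectors must keep their coefficients on a prescribed linear variety while they learn [1, 2]. Many algorithms for this purpose are instances of *the adaptive projected subgradient method (APSM)* of Yamada and Ogura [3], a time-varying version of Polyak's method [4]. Yukawa and Yamada [5, Theorem 1] gave a unified deterministic analysis of the linearly constrained case. They translate the problem to a subspace, apply the convergence theorem of [3] there, and translate each conclusion back.

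The main difficulty, *strong convergence*, therefore lies in [3]. There, one first shows that the projections of the iterates onto a hyperplane converge. This leaves two candidate limits, which are mirror images of each other, and a geometric argument shows that the sequence settles on one of them. The result is quoted in [6, Fact 12], and its proof is extended to perturbed iterations in [7]. In finite dimensions, Bauschke, Dao, and Moursi [8, Theorem 2.8] give another argument, based on Ostrowski's theorem on the connectedness of the set of cluster points.

In this paper, we replace the study of candidate limits and cluster points by one inequality between two real numbers. It allows Raik's classical finite-length argument ([9]; see [10, Proposition 5.10]), which requires an interior point, to work in codimension one. The rest of the theorem follows directly in the original space, from Polyak's inequality and one convex combination.

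## 2. PRELIMINARIES

We fix the notation and then recall the algorithm of [5].

### 2.1 Mathematical Tools

Let $\mathcal H$ be a real Hilbert space, $M\subset\mathcal H$ a closed subspace, and $V:=M+v$ with $v\in M^\perp$. The metric projection onto $V$ is $P_V(x)=P_M(x)+v$. It is continuous, and $x-P_V(x)\in M^\perp$. A hyperplane is a set $\{x:\langle a,x\rangle=b\}$ with $a\neq0$. We write $d(x,S):=\inf_{z\in S}\|x-z\|$ and $\liminf_k S_k:=\bigcup_k\bigcap_{n\ge k}S_n$. An overline denotes closure.

A point $c$ of a linear variety $W$ is a *relative interior point of $S$ w.r.t. $W$* if $\{x\in W:\|x-c\|\le r\}\subset S$ for some radius $r>0$. For a continuous convex function $f:\mathcal H\to\mathbb R$, we put $\mathrm{lev}_{\le0}f:=\{x:f(x)\le0\}$, and $g\in\partial f(x)$ means that $f(z)\ge f(x)+\langle g,z-x\rangle$ for all $z\in\mathcal H$.

A sequence has *finite length* if $\sum_k\|x_k-x_{k+1}\|<\infty$. Such a sequence is Cauchy and hence converges strongly.

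### 2.2 The Linearly Constrained Algorithm

**Definition 1 ([5])** *Let $\Theta,\psi:\mathcal H\to[0,\infty)$ be continuous and convex, with $\Theta$ attaining its minimum over $V$. We call $\psi$ constraint-embedding for $(\Theta,V)$ if*

- (C1) $\operatorname{argmin}_V\psi=\operatorname{argmin}_V\Theta$;
- (C2) $\psi=\Theta$ *on this set*;
- (C3) $\psi\ge\Theta$ *on* $V$;
- (C4) $\psi(u)\le\psi(u+y)$ *for all* $u\in V$, $y\in M^\perp$.

Throughout, $\psi_k$ is constraint-embedding for $(\Theta_k,V)$, $k\in\mathbb N=\{0,1,\dots\}$. Condition (C4) says that

$$\psi_k(P_V(x))\le\psi_k(x),\quad\forall x\in\mathcal H.\tag{1}$$

The convex set $\Omega_k:=\operatorname{argmin}_V\psi_k$ is nonempty by (C1), and it equals $V\cap\operatorname{argmin}_{\mathcal H}\psi_k$ by (1). Hence (C2) gives $\psi_k^*:=\min_{\mathcal H}\psi_k=\min_V\Theta_k$.

Given $u_0\in V$, step sizes $\lambda_k\in[0,2]$, and subgradients $g_k\in\partial\psi_k(u_k)\cap M$, the algorithm generates $(u_k)\subset V$ by

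$$u_{k+1}:=u_k-t_kg_k,\qquad t_k:=\begin{cases}\lambda_k\psi_k(u_k)/\|g_k\|^2&\text{if }g_k\ne0,\\0&\text{otherwise.}\end{cases}\tag{2}$$

Such a $g_k$ is always available. Indeed, for $g\in\partial\psi_k(u_k)$, (1) gives $\psi_k(x)\ge\psi_k(u_k)+\langle g,P_V(x)-u_k\rangle=\psi_k(u_k)+\langle P_M(g),x-u_k\rangle$, so one may take $P_M(g)$.

## 3. A DIRECT ANALYSIS

We prove one lemma on sequences and then deduce the theorem.

### 3.1 The Signed Square — Definition and Idea

Define $\sigma(s):=s|s|$. This is a bijection of $\mathbb R$ with a continuous inverse, and

$$|\sigma(\alpha)-\sigma(\beta)|\le|\alpha^2-\beta^2|+(\alpha-\beta)^2,\quad\forall\alpha,\beta\in\mathbb R.\tag{3}$$

Indeed, the left side equals $|\alpha^2-\beta^2|$ if $\alpha\beta\ge0$, and it equals $\alpha^2+\beta^2\le(\alpha-\beta)^2$ otherwise. The point is that *both terms on the right of (3) are controlled by the decrease of a squared distance, and these decreases telescope.*

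**Lemma 1** *Let $(x_k)_{k\in\mathbb N}\subset M$, let $e\in M$ be a unit vector or zero, and let $\kappa,r>0$. Suppose that*

$$\kappa\|x_k-x_{k+1}\|^2\le\|x_k-y\|^2-\|x_{k+1}-y\|^2\tag{4}$$

*for all $k$ and all $y\in M$ with $y\perp e$ and $\|y\|\le r$. Put $s_k:=\langle x_k,e\rangle$ and $p_k:=x_k-s_ke$. Then $(p_k)$ and $(\sigma(s_k))$ have finite length, and $(x_k)$ converges strongly in $M$.*

*Proof:* Put $\Delta_k:=\|x_k\|^2-\|x_{k+1}\|^2$ and $R:=\|x_0\|$. The right side of (4) equals $\Delta_k-2\langle p_k-p_{k+1},y\rangle$. Choose $y$ of norm $r$ in the direction of $p_k-p_{k+1}$, or $y=0$ if this vector vanishes. Since $|s_k-s_{k+1}|\le\|x_k-x_{k+1}\|$, we get

$$\kappa(s_k-s_{k+1})^2+2r\|p_k-p_{k+1}\|\le\Delta_k.\tag{5}$$

In particular $\Delta_k\ge0$, so $\|p_k\|\le\|x_k\|\le R$. From $s_k^2=\|x_k\|^2-\|p_k\|^2$ we obtain $|s_k^2-s_{k+1}^2|\le\Delta_k+2R\|p_k-p_{k+1}\|$. Hence (3) and (5) give

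$$|\sigma(s_k)-\sigma(s_{k+1})|\le\Big(1+\frac Rr+\frac1\kappa\Big)\Delta_k.\tag{6}$$

As $\sum_k\Delta_k\le R^2$, both sequences have finite length by (5) and (6). By the continuity of $\sigma^{-1}$, the sequence $x_k=p_k+s_ke$ converges. □

### 3.2 Convergence Analysis via the Signed Square

The theorem uses the following conditions.

- (A1) For some $K_0\in\mathbb N$, we have $\psi_k^*=0$ for all $k\ge K_0$, and $\Omega:=\bigcap_{k\ge K_0}\Omega_k\ne\emptyset$.
- (A2) $\lambda_k\in[\varepsilon_1,2-\varepsilon_2]\subset(0,2)$ for all $k$.
- (A3) $G:=\sup_k\|g_k\|<\infty$.

**Theorem 1 (Yukawa and Yamada [5])** *Every sequence $(u_k)$ generated by (2) has the following properties.*

*(a)* **Monotone approximation:** *If $u_k\notin\Omega_k$ and $0<\lambda_k<2\big(1-\psi_k^*/\psi_k(u_k)\big)$, then*

$$\|u_{k+1}-z\|<\|u_k-z\|,\quad\forall z\in\Omega_k.$$

*(b)* **Asymptotic optimality:** *Under (A1), $(u_k)$ is bounded. Under (A1)–(A3), $\Theta_k(u_k)\to0$.*

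*(c)* **Strong convergence:** *Assume (A1), (A2), and that $\Omega$ has a relative interior point w.r.t. $V\cap H\neq\emptyset$ for some hyperplane $H$. Then $(u_k)$ converges strongly to some $\hat u\in V$. If also (A3) holds and there is a bounded sequence $h_k\in\partial\psi_k(\hat u)$, then $\Theta_k(\hat u)\to0$.*

*(d)* **Location of the limit:** *Assume (A1)–(A3) and that $\Omega$ has a relative interior point $c$ w.r.t. $V$. Then $(u_k)$ converges strongly to some $\hat u\in V$. Suppose further that for all $\varepsilon,\rho>0$ there is $\delta>0$ such that, for all $k\ge K_0$,*

$$d(u_k,\mathrm{lev}_{\le0}\psi_k)\ge\varepsilon\ \text{ and }\ \|u_k-c\|\le\rho\quad\Longrightarrow\quad\psi_k(u_k)\ge\delta.\tag{7}$$

*Then $\hat u\in\overline{\liminf_k\Omega_k}$.*

In [5], part (d) also assumes bounded subgradients at $\hat u$, which we do not need. The statement there places $\delta$ before $\varepsilon$ and $\rho$, while the proof lets $\delta$ depend on them. We assume only the weaker condition, so both readings are covered.

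*Proof:* Write $f_k:=\psi_k(u_k)$. By (2), $\|u_k-u_{k+1}\|^2=t_k^2\|g_k\|^2=\lambda_kt_kf_k$. For $z\in\Omega_k$, the subgradient inequality gives $\langle g_k,u_k-z\rangle\ge f_k-\psi_k^*$. In particular, $g_k=0$ implies $f_k=\psi_k^*$. Moreover,

$$\begin{aligned}\|u_k-z\|^2-\|u_{k+1}-z\|^2&=2t_k\langle g_k,u_k-z\rangle-\lambda_kt_kf_k\\&\ge t_k\big[(2-\lambda_k)f_k-2\psi_k^*\big].\end{aligned}\tag{8}$$

*Proof of* (a): Here $f_k>\psi_k^*\ge0$, so $g_k\ne0$ and $t_k>0$. The bracket in (8) is positive by the choice of $\lambda_k$.

*Proof of* (b): Let $z\in\Omega$ and $k\ge K_0$. The right side of (8) is $(2-\lambda_k)t_kf_k\ge0$, so $(u_k)$ is bounded. Under (A2), summing (8) gives $\sum_kt_kf_k<\infty$. Under (A3) as well,

$$\varepsilon_1f_k^2\le G^2t_kf_k.\tag{9}$$

This follows from (2) if $g_k\neq0$, and from $f_k=0$ otherwise. Thus $f_k\to0$, and $0\le\Theta_k(u_k)\le f_k$ by (C3).

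*Proof of* (c): Since $\|u_k-u_{k+1}\|^2\le2t_kf_k$, (8) yields

$$\frac{\varepsilon_2}{2}\|u_k-u_{k+1}\|^2\le\|u_k-z\|^2-\|u_{k+1}-z\|^2,\quad\forall z\in\Omega,\ \forall k\ge K_0.\tag{10}$$

Let $c$ be the relative interior point, with radius $r$, and let $a$ be a normal vector of $H$. Put $e:=P_M(a)/\|P_M(a)\|$, or $e:=0$ if $P_M(a)=0$. If $y\in M$, $y\perp e$, and $\|y\|\le r$, then $c+y$ lies in $V\cap H$ and hence in $\Omega$. By (10), Lemma 1 applies to $x_k:=u_{K_0+k}-c$, so $u_k\to\hat u\in V$. Under the additional assumptions, (C3) and the subgradient inequality at $\hat u$ give

$$0\le\Theta_k(\hat u)\le\psi_k(\hat u)\le f_k+\|h_k\|\,\|u_k-\hat u\|\to0.$$

*Proof of* (d): The limit $\hat u$ exists by (10) and Lemma 1, applied to $x_k:=u_{K_0+k}-c$ with $e=0$. Take $\rho>\sup_k\|u_k-c\|$ in (7). As $f_k\to0$, we obtain $d(u_k,\mathrm{lev}_{\le0}\psi_k)\to0$. Hence there are points $z_k\to\hat u$ with $\psi_k(z_k)=0$ for $k\ge K_0$. Replacing $z_k$ by $P_V(z_k)$ and using (1), we may assume $z_k\in\Omega_k$. For fixed $\tau\in(0,1)$,

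$$(1-\tau)\hat u+\tau c=(1-\tau)z_k+\tau\Big[c+\frac{1-\tau}{\tau}(\hat u-z_k)\Big].\tag{11}$$

The bracket lies in $V$ and tends to $c$, so it lies in $\Omega\subset\Omega_k$ for all large $k$. By the convexity of $\Omega_k$, the left side of (11) belongs to $\liminf_k\Omega_k$. Letting $\tau\downarrow0$ completes the proof. □

### 3.3 Relation to Earlier Proofs

The table compares the proof above with the combined proof in [5] and [3]. The account of [3] relies on its restatements in [6, 7] and, for the proof of (d), on recollection.

| Step | In [5] and [3] | Here |
|---|---|---|
| Linear constraint | Translation to $M$, a subdifferential chain rule, and transfer of each hypothesis and conclusion | Inequality (1) |
| Control of the steps | Attracting quasi-nonexpansive mappings | Expansion (8) |
| Strong convergence | A lemma on projected iterates, then a geometric argument about two candidate limits | One telescoping sum, (5) and (6) |
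| Location of the limit | Argument by contradiction | Identity (11) |

Several ingredients are borrowed.

- Inequality (8) and its use in (a) and (b) are standard [3, 4], as is the last estimate in (c).
- The test point in Lemma 1 is Raik's [9]. Convergence of $(p_k)$ is in [3, Lemma 1], and finite length of such projected sequences is in [11, Corollary 4.7].
- Steps that change sign are treated separately in a one-dimensional argument in [8, proof of Theorem 3.10]. This is the closest relative of (3) that we know.
- Identity (11) is the usual line segment principle [12, Theorem 6.1]. As we recall it, the argument by contradiction in [3] uses the same segment.

What we add is the finite length of $(\sigma(s_k))$ and the resulting direct proof. The next example shows that the trajectory itself need not have finite length, so Raik's argument cannot succeed in the original coordinates.

**Example 1** Let $\mathcal H=V=\mathbb R^2$, $\lambda_k=1$, and $\psi_k=\Theta_k=d(\cdot,C_k)$, so that (2) is the projection onto $C_k$. With $\theta_j:=1/(j+1)$, take

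$$C_{2j}:=\{(\xi,\eta):\xi\sin\theta_j\le\eta\cos\theta_j\},\qquad C_{2j+1}:=H:=\mathbb R\times\{0\}.$$

Then $\Omega=(-\infty,0]\times\{0\}$, and Theorem 1(c) applies. From $u_0=(1,0)$ we get $u_{2j}=(\xi_j,0)$, where $\xi_j=\prod_{i<j}\cos^2\theta_i$ is bounded away from zero. The step lengths $\|u_{2j}-u_{2j+1}\|=\xi_j\sin\theta_j$ are therefore not summable.

## 4. APPLICATION TO ALGORITHMS OF PROJECTED TYPE

For $u_0\in V$, $\mu_k\in[0,2]$, and $q_k\in\partial\Theta_k(u_k)$, the original APSM reads

$$u_{k+1}:=P_V\Big(u_k-\mu_k\frac{\Theta_k(u_k)}{\|q_k\|^2}q_k\Big)\tag{12}$$

if $q_k\ne0$, and $u_{k+1}:=u_k$ otherwise. It includes the projected affine projection algorithm. To apply Theorem 1 to (12), Remark 1 of [5] requires $\|P_M(q_k)\|/\|q_k\|$ to be bounded away from zero. The direct proof does not need this condition.

**Corollary 1** *Let $\psi_k:=\Theta_k\circ P_V$. Parts (b)–(d) of Theorem 1 hold for (12), with (A2) imposed on $\mu_k$ in place of $\lambda_k$ and (A3) imposed on $q_k$ in place of $g_k$.*

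*Proof:* The function $\psi_k$ is continuous and convex, equals $\Theta_k$ on $V$, and is constant along $M^\perp$. It is therefore constraint-embedding. Since $P_V(x)-u_k=P_M(x-u_k)$, we have $g_k:=P_M(q_k)\in\partial\psi_k(u_k)$.

If $g_k\ne0$, then (12) is (2) with

$$\lambda_k=\mu_k\frac{\|g_k\|^2}{\|q_k\|^2}\le\mu_k,\qquad t_k=\frac{\mu_kf_k}{\|q_k\|^2}.$$

If $g_k=0$, neither recursion moves, and we put $\lambda_k:=\mu_k$. The proof of Theorem 1 uses (A3) and the lower bound in (A2) only to obtain (9). That inequality still holds, by the displayed formula for $t_k$ when $g_k\neq0$ and by $f_k=0$ otherwise. □

## 5. CONCLUSION

We have proved all four parts of the theorem of Yukawa and Yamada from first principles, under their hypotheses and in an arbitrary real Hilbert space. The signed square has reduced strong convergence to a telescoping sum, and one convex combination has located the limit.
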